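\documentclass[journal]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\DeclareMathOperator{\sat}{sat}
\def\qed{\hfill$\Box\Box\Box$}

\begin{document}

\title{Optimal load regulation in buck--boost converters\\ feeding a slowly drifting constant power load:\\ a square--root law at the critical power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The power drawn by a constant power load (CPL) is usually unknown and changes with time. In this paper, the smallest voltage error that a buck--boost converter can guarantee when this power drifts at a rate at most $\eps$ is determined, to leading order as $\eps\to0$. The setting is the average model with known circuit parameters and measured state, started near rest. The error is proportional to $\eps$ except near a critical power, where it is proportional to $\sqrt\eps$. Both constants and the transition between them are explicit. No causal controller that keeps the current bounded, and below its maximum power value, does better. A Lipschitz controller with an immersion and invariance estimator and a periodic dither comes arbitrarily close at all loads simultaneously. The price of a finite estimator gain is found exactly for smooth certainty equivalence laws at noncritical loads. Finally, if the load may cross the critical power, no Lipschitz time--invariant controller with bounded state can hold the voltage in a narrow band, tolerate small implementation errors, and retain a unique, stable operating point at the lightest load. The dithered controller does all three.
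\end{abstract}

\section{Introduction}
A dc--dc converter that supplies another, tightly regulated, converter sees a constant power load (CPL). This is common in vehicles and dc microgrids, where the negative incremental resistance of the load is a known source of instability \cite{emadi06,kwa11,singh17}. The buck--boost topology is a difficult case, because its zero dynamics are unstable with respect to both the current and the voltage \cite{he17}.

Passivity--based controllers (PBCs) for this system, made adaptive with an immersion and invariance (I\&I) power estimator \cite{ast08}, are given in \cite{he17,he18,sor19}. More recently, for loads with positive incremental conductance, voltage--feedback designs with finite--time identification \cite{cis25} and with integral action \cite{he26} have been reported. In all these works the stability analysis treats the load parameters as constants.

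The validation in \cite{sor19} includes a plot of voltage against load power and a study of the estimator gain $\gamma$. These suggest a question that appears not to have been addressed. \emph{If the power keeps moving, at a rate at most $\eps$, what is the best load regulation plot that a controller can guarantee, and how much is lost in the estimator?} The answer is governed by a critical power, at which an unstable pole cancels the right--half--plane zero. Locating this power is an elementary computation, and it need not be remote: for the example design of \cite{sor19} at a $12$~V output it is $46$~W. The difficulty is to describe what happens when the load moves near it or through it.

Several known ideas are used. The energy coordinate is the usual flat output of the converter \cite{sira06}. Performance limits are obtained in \cite{seron99,lau03} by regarding the output as the control of the unstable zero dynamics, and bounded solutions of these dynamics are constructed in \cite{dev96}. Topological obstructions to continuous feedback go back to \cite{son80,bro83} and are extended to safety in \cite{kva21}. Time--varying feedback is a classical way around them \cite{cor92}, and smoothing a relay by dither is also classical \cite{zam76}. In adaptive control, hysteresis is used to avoid \emph{estimated} models that are not stabilizable \cite{loz94}. Here it is the true plant that loses stabilizability, and the error is computed with its sharp constant.

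For the average model with known circuit parameters and measured state, the contributions are:
\begin{itemize}
\item An explicit lower bound on the voltage error at every load level, for small $\eps$, valid for all causal controllers that are safe in the sense of Section \ref{subsec:problem}
\item A dithered adaptive controller that, started near rest, approaches this bound at all load levels at once
\item The exact factor lost in the I\&I estimator by smooth, exactly regulating certainty equivalence laws at noncritical loads
\item A proof that Lipschitz time--invariant controllers cannot cross the critical power reliably, in the sense of Section \ref{subsec:ti}, at any positive drift rate
\end{itemize}

Section \ref{sec:model} gives the model and the problem. The limitations are stated in Section \ref{sec:limits} and the controller in Section \ref{sec:control}. Section \ref{sec:num} evaluates the formulas, and Section \ref{sec:concl} concludes. The longer proofs are in the Appendix.

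\section{System model and control problem formulation}
\label{sec:model}

\subsection{Model of the converter with a drifting CPL}
In continuous conduction mode, the average model is
\begin{align}
L\dot x_1&=-Rx_1-(1-u)x_2+uE,\nonumber\\
C\dot x_2&=(1-u)x_1-\frac{P(t)}{x_2},\label{model}
\end{align}
with inductor current $x_1$, output voltage $x_2$, input voltage $E>0$ and duty ratio $u\in[0,1]$. An inductor resistance $R\ge0$ is allowed, and $R=0$ gives the model of \cite{sor19}. The operating region is
$$
\calX:=\{x\in\rea^2_{>0}\;|\;2Rx_1<E\}.
$$
It excludes currents at or beyond the point of maximum power transfer, and is the whole positive quadrant if $R=0$.

The energy coordinate
$$
y(x):=\tfrac12Lx_1^2+\tfrac12C(x_2+E)^2
$$
has a derivative that does not contain $u$:
\begin{equation}\label{ydot}
\dot y=f(x,P):=Ex_1-Rx_1^2-P\Big(1+\frac{E}{x_2}\Big).
\end{equation}
The assignable equilibria in $\calX$ are the points $(I(v,P),v)$, where $4RP(1+E/v)<E^2$ and $I(v,P)$ is the smallest root of $EI-RI^2=P(1+E/v)$. Their duty ratio is
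$$
1-\frac{P}{vI}=1-\frac{E-RI}{v+E}\in(0,1),
$$
and their energy is $Y(v,P):=y(I(v,P),v)$. Factoring \eqref{ydot} gives the exact identity
\begin{equation}\label{key}
\dot y=\Lambda\,[\,y-Y(x_2,P)\,],\quad
\Lambda:=\frac{2[E-R(x_1+I)]}{L(x_1+I)}>0,
\end{equation}
where $x\in\calX$ and $I=I(x_2,P)$.

\subsection{Control problem formulation}
\label{subsec:problem}
Let $V>0$ be the desired voltage and $x_\star(P):=(I(V,P),V)$. The following is assumed throughout.

\begin{assumption}
The parameters $E,L,C,R$ are known and the state is measured. The load is unknown but \emph{admissible}: it is Lipschitz, with $|\dot P|\le\eps$, and takes values in $\calP:=[P_-,P_+]$. The constants $\eps>0$ and $0<P_-<P_+$ are known.
\end{assumption}

\begin{assumption}
The largest load can be supplied, that is, $4RP_+(1+E/V)<E^2$.
\end{assumption}

Fix $x(0)$ and $P(0)$. A \emph{causal controller} is any rule that produces a measurable duty ratio whose restriction to $[0,t]$ depends only on the load on $[0,t]$. This covers dynamic, switched and sampled feedback, even with a power sensor. The controller is \emph{safe} if, for every admissible load, $x(t)\in\calX$ for all $t\ge0$ and $x_1$ is bounded. The problem is to find the smallest bound on $|x_2-V|$, as a function of the load level, that a safe controller can guarantee.

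\subsection{Critical power and error profile}
Subscripts of $Y$ denote partial derivatives. With $I=I(V,P)$, define
\begin{align}
\lambda(P)&:=\frac{E-2RI}{LI},\nonumber\\
\alpha(P)&:=Y_v(V,P)=C(V+E)-\frac{PE}{V^2\lambda},\nonumber\\
\beta(P)&:=\tfrac12Y_{vv}(V,P),\nonumber\\
h(P)&:=\frac{Y_P(V,P)}{\lambda}=\frac{V+E}{V\lambda^2}.\label{coef}
\end{align}
The formulas follow by differentiating the equation for $I$. Since $I$ is positive and convex in $v$, one has $\beta\ge C/2$. By \eqref{key}, $\lambda$ is the right--half--plane zero.

As $P$ grows from zero to the maximum transferable power (infinite if $R=0$), $\lambda$ decreases to zero. Hence $\alpha'<0$, and $\alpha$ falls from $C(V+E)$ to $-\infty$. Its unique zero is the \emph{critical power} $P_c$, which therefore exists for every $R\ge0$. At $P_c$ the unstable mode in \eqref{key} is uncontrollable to first order. For $R=0$,
\begin{equation}\label{pc}
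P_c=\sqrt{CEV^3/L}.
\end{equation}

For $H>0$, set
\begin{gather}
p(P,H):=\frac{\alpha}{\sqrt{2\beta H}},\qquad
\rho(P,H):=\sqrt{\frac{H}{2\beta}}\;r(p),\label{rho}\\
r(p):=\begin{cases}2-|p|,&|p|\le1,\\ 1/|p|,&|p|\ge1.\end{cases}\nonumber
\end{gather}
The \emph{error profile} is $\rho_\eps(P):=\rho(P,\eps h(P))$, that is,
\begin{equation}\label{profile}
\rho_\eps(P)=\begin{cases}
\dfrac{\eps h}{|\alpha|},&\alpha^2\ge2\eps\beta h,\\[3mm]
\sqrt{\dfrac{2\eps h}{\beta}}-\dfrac{|\alpha|}{2\beta},&\alpha^2\le2\eps\beta h.
\end{cases}
\end{equation}
It has a peak of height and width of order $\sqrt\eps$ at $P_c$, and is of order $\eps$ at every other fixed load.

\section{Limits on the achievable regulation}
\label{sec:limits}

\subsection{Arbitrary causal controllers}
By \eqref{key}, a bounded energy is a weighted average of the \emph{future} values of $Y(x_2,P)$. The present energy must be compatible with a rising and with a falling load. The voltage must therefore have enough room to change $Y$ by about $2\eps h$.

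\begin{proposition}\label{prop:lower}
For every $\eta\in(0,1)$ there are $\tau,\eps_0>0$ with the following property. Let $\eps<\eps_0$, and consider any initial condition and any safe causal controller. For every $P_0\in\calP$ and $T\ge0$ there are an admissible load and a time $t\ge T$ such that $|P(t)-P_0|\le2\tau\eps$ and
$$
|x_2(t)-V|>(1-\eta)\,\rho_\eps(P_0).
$$
\end{proposition}

\textit{Proof:} See Appendix \ref{app:lower}.

\subsection{Smooth laws with the I\&I estimator}
The estimator used in \cite{he17,sor19} is
\begin{align}
\hat P&=-\tfrac12\gamma Cx_2^2+P_I,\nonumber\\
\dot P_I&=\gamma x_1x_2(1-u)+\tfrac12\gamma^2Cx_2^2-\gamma P_I,\label{est}
\end{align}
with $\gamma>0$. For a time--varying load it gives $\dot{\hat P}=\gamma(P-\hat P)$.

\begin{proposition}\label{prop:gamma}
Let $P_0\ne P_c$ be an interior point of $\calP$. Consider \eqref{model}, \eqref{est} with a $C^1$ law $u=k(x,\hat P)$. Suppose that $(x,\hat P)=(x_\star(P),P)$ is an equilibrium for every constant $P$ near $P_0$, with Hurwitz Jacobian at $P_0$. Starting from this equilibrium, apply the ramp $P(t)=P_0+\eps t$. Then
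\begin{equation}\label{price}
\lim_{t\to\infty}\ \lim_{\eps\to0}\ \frac{|x_2(t)-V|}{\rho_\eps(P_0)}>1+\frac{\lambda(P_0)}{\gamma}.
\end{equation}
The right--hand side is the infimum over all such laws.
\end{proposition}

\textit{Proof:} See Appendix \ref{app:gamma}.

Thus no choice of energy function or damping gain compensates for an estimator that is slow compared with the right--half--plane zero.

\subsection{Lipschitz time--invariant controllers}
\label{subsec:ti}
Consider a controller of any order $n\ge0$,
\begin{equation}\label{ti}
\dot\zeta=\phi(x,\zeta,P)+d_1,\qquad u=k(x,\zeta,P)+d_0,
\end{equation}
with state $\zeta\in\rea^n$. The maps $\phi$ and $k$ are locally Lipschitz on $\calD\times\calP$, where $\calD\subset\calX\times\rea^n$ is open, and $k$ takes values in $[0,1]$. The measurable signal $d=(d_0,d_1)$ represents implementation errors, restricted so that $u\in[0,1]$. Write $z=(x,\zeta)$.

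The controller is \emph{reliable} on a voltage interval $B$ if there are $\delta>0$ and a compact set $\Omega\subset\calD\times\calP$, on which $x_2\in B$, such that:
\begin{itemize}
\item[(R1)] For $P\equiv P_-$ and $d=0$, the closed loop has exactly one equilibrium $z_-$ with $(z_-,P_-)\in\Omega$, and it is asymptotically stable.
\item[(R2)] For every admissible load with $P(0)=P_-$, every $|d|\le\delta$ and every $|z(0)-z_-|\le\delta$, the pair $(z(t),P(t))$ stays in $\Omega$ for all $t\ge0$.
\end{itemize}
The same definition is used when $\phi$ and $k$ depend periodically on time. It asks for no convergence at loads other than $P_-$, and it allows further equilibria outside $\Omega$.

\begin{proposition}\label{prop:ti}
Let $P_-<P_c<P_+$. Let $B\ni V$ be an interval so short that $Y$ is defined on $B\times\calP$ and
$$
Y_v(v,P_-)>0>Y_v(v,P_+)\quad\text{for all }v\in B.
$$
Then, for every $\eps>0$, no time--invariant controller \eqref{ti} is reliable on $B$.
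\end{proposition}

\textit{Proof:} See Appendix \ref{app:ti}.

The proof exhibits the failure. A connected set of closed--loop equilibria must join $P_-$ to $P_+$, and so it contains a point where $Y_v=0$. A slow load, helped by arbitrarily small errors, leads the system there. Any further rise in the load then drives the state out of the positive quadrant, whatever the control does.

\begin{remark}
The stability statement in \cite[Proposition 1]{sor19} needs a restriction on $P$. There $R=0$, and the matching equation is $\nabla H_d^\top X=-f$ with $X=(-x_2,2Lx_1/C)$. Differentiating it along $X$ at a critical point $x_\star$ of $H_d$ gives
$$
X^\top\nabla^2H_d\,X=EV\Big[1-2\Big(1+\frac EV\Big)\frac{P^2}{P_c^2}\Big].
$$
A positive definite Hessian thus requires $P^2<P_c^2V/(2V+2E)$. The operating points in Table I of \cite{sor19} satisfy this with a wide margin.
\end{remark}

\section{Proposed control scheme}
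\label{sec:control}
The design proceeds in two steps:
\begin{enumerate}
\item An outer loop keeps the energy near a reference. It selects the voltage in $[V-\rho,V+\rho]$ that minimizes $Y$ when the energy is low, and the one that maximizes $Y$ when it is high.
\item An inner loop makes $x_2$ follow that voltage.
\end{enumerate}
The minimizer depends continuously on the load, but the maximizer jumps from one end of the interval to the other near $P_c$. A continuous interpolation would pass through the minimizer. The dither makes the voltage alternate between the two ends instead.

\subsection{Dithered adaptive controller}
Fix $\eta\in(0,\frac1{10}]$ and $\gamma,\omega>0$. Let $c(t)$ be a triangular wave between $-1$ and $1$ with slopes $\pm\omega$, and let $\sat$ be the projection onto $[-1,1]$. With $\hat P$ given by \eqref{est}, put
$$
H:=\frac{\eps\,h(\hat P)}{1-8\eta}\Big(1+\frac{\lambda(\hat P)}{\gamma}\Big),
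$$
and evaluate $p$, $r=r(p)$ and $\rho$ in \eqref{rho} at $(\hat P,H)$. Define
\begin{gather}
a:=pr,\qquad b:=\tfrac12r^2,\qquad m:=|a|+b-1,\nonumber\\
\sigma:=\frac{y(x)-Y(V,\hat P)}{H}-\max\{m-\eta,0\},\nonumber\\
\xi_-:=-\sat\Big(\frac pr\Big),\qquad
\xi_+:=\sat\Big(N\Big[c(t)+\frac{2a}{\eta}\Big]\Big),\nonumber\\
\xi_d:=\frac{\xi_++\xi_-}{2}+\frac{\xi_+-\xi_-}{2}\sat\Big(\frac\sigma\eta\Big).\label{outer}
\end{gather}
The duty ratio is the projection onto $[0,1]$ of
\begin{equation}\label{inner}
u=1-\frac1{x_1}\Big[\frac{\hat P}{x_2}+CK\,(V+\rho\,\xi_d-x_2)\Big].
\end{equation}
Here $K,N>0$ are tuning gains. The law is locally Lipschitz and periodic in time, and $P_I$ is its only state. Errors $d_0$ and $d_1$ may be added to the applied duty ratio and to $\dot P_I$.

\begin{proposition}\label{prop:upper}
Given $\eta,\gamma,\omega$, there are $K,N,M,\eps_0>0$ such that, for $\eps<\eps_0$, the closed loop \eqref{model}, \eqref{est}, \eqref{outer}, \eqref{inner} has the following properties.
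\begin{enumerate}
\item[(i)] Suppose that $x(0)\in\calX$ and, at $t=0$,
\begin{equation}\label{init}
|\sigma|\le\eta,\quad|x_2-V|\le\rho,\quad|\hat P-P|\le\eps/\gamma.
\end{equation}
For every admissible load and all $|d|\le\eps^2$, the state stays in a compact subset of $\calX$, the duty ratio stays in $(0,1)$, and for all $t\ge0$
\begin{align}
|x_2-V|&\le\frac{1+2\eta}{1-8\eta}\ \rho\Big(P,\ \eps h\Big[1+\frac\lambda\gamma\Big]\Big)\nonumber\\
&\le\frac{1+2\eta}{1-8\eta}\Big(1+\frac\lambda\gamma\Big)\rho_\eps(P),\label{upper}
\end{align}
where $P=P(t)$ and $h,\lambda$ are evaluated at $P(t)$.
\item[(ii)] For $d=0$ and every constant $P\in\calP$ with $|P-P_c|\ge M\sqrt\eps$, the point $(x,\hat P)=(x_\star(P),P)$ is a locally exponentially stable equilibrium. It is interior to the set \eqref{init}, and the dither is inactive near it.
\item[(iii)] If $P_-\ne P_c$, the controller is reliable on any given interval $B$ with $V$ in its interior, with $\eps_0$ depending also on $B$.
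\end{enumerate}
\end{proposition}

\textit{Proof:} See Appendix \ref{app:upper}.

The set \eqref{init} is nonempty for every $P(0)\in\calP$: take $\hat P=P$, $x_2=V$ and $\sigma=0$. Near the equilibria in (ii), the outer loop reduces to the simple rule
\begin{equation}\label{simple}
\rho\,\xi_d=\frac{y(x)-Y(V,\hat P)}{\eta\,\alpha(\hat P)}.
\end{equation}

\subsection{Optimal load regulation}
Let $\Delta(\eps)$ be the infimum, over initial conditions and safe causal controllers, of the supremum of $|x_2(t)-V|$ over all admissible loads and all $t\ge0$.

\begin{proposition}\label{prop:main}
For every $\nu>0$ and all sufficiently small $\eps$, the controller above can be tuned so that, from the initial conditions \eqref{init} and for every admissible load,
$$
|x_2(t)-V|\le(1+\nu)\,\rho_\eps(P(t))\quad\text{for all }t\ge0.
$$
Moreover, as $\eps\to0$,
\begin{equation}\label{law}
\Delta(\eps)\sim\begin{cases}
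\eps\,\max\limits_{P\in\calP}\dfrac{h(P)}{|\alpha(P)|},&P_c\notin\calP,\\[3mm]
\sqrt{\dfrac{2h(P_c)}{\beta(P_c)}\,\eps},&P_c\in\calP.
\end{cases}
\end{equation}
\end{proposition}

\textit{Proof:} The first claim is \eqref{upper} with $\eta$ small and $\gamma$ large. Together with Proposition \ref{prop:lower} it gives $\Delta(\eps)\sim\max_\calP\rho_\eps$. If $P_c\notin\calP$, the first case of \eqref{profile} applies on all of $\calP$ for small $\eps$. Otherwise, $\rho_\eps\le\sqrt{2\eps h/\beta}$ with equality at $P_c$, and $\rho_\eps=O(\eps)$ outside any fixed neighborhood of $P_c$. Continuity of $h/\beta$ gives \eqref{law}. \qed

For the lossless converter, let $\kappa:=L(V+E)^2/E^3$. Then
\begin{gather*}
\alpha=C(V+E)\Big(1-\frac{P^2}{P_c^2}\Big),\quad h=\kappa C(V+E)\frac{P^2}{P_c^2},\\
\beta(P_c)=\frac{3C(V+E)}{2V}.
\end{gather*}
Hence, for fixed $P\ne P_c$ and small $\eps$,
\begin{equation}\label{lossless}
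\rho_\eps(P)=\frac{\kappa P^2\,\eps}{|P_c^2-P^2|},\qquad
\rho_\eps(P_c)=\sqrt{\tfrac43\,\kappa V\eps}.
\end{equation}
A larger capacitor moves the peak to a higher power, but does not change its height.

\section{Numerical evaluation}
\label{sec:num}
Table \ref{tab} evaluates \eqref{pc}, \eqref{price} and \eqref{lossless} for the two circuits of \cite{sor19}, with $R=0$, $E=15$~V and the gain $\gamma=20$~s$^{-1}$ used there. The entries are values of the leading--order formulas; no simulations or experiments are reported.

\begin{table}[!ht]
\caption{Leading--order limits for the circuits of \cite{sor19} ($\eps$ in W/s).}
\label{tab}
\centering
\begin{tabular}{lccc}
\hline
 & Prototype & \multicolumn{2}{c}{Example design}\\
\hline
$L$ (mH) & $0.2168$ & $5.859$ & $5.859$\\
$C$ ($\mu$F) & $1380$ & $480$ & $480$\\
$V$ (V) & $25$ & $25$ & $12$\\
$P_c$ (W) & $1221$ & $139$ & $46.1$\\
$\rho_\eps(30\,\mathrm W)$ (mV) & $6.2\times10^{-5}\,\eps$ & $0.137\,\eps$ & $0.931\,\eps$\\
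$\rho_\eps(P_c)$ (mV) & $58.5\sqrt\eps$ & $304\sqrt\eps$ & $142\sqrt\eps$\\
$1+\lambda/\gamma$ at $30$ W & $1082$ & $41$ & $29$\\
\hline
\end{tabular}
\end{table}

The prototype runs far below its critical power, and its limit under drift is set by the estimator, which costs three orders of magnitude. The example design has a much larger inductor, chosen in \cite{sor19} to meet a ripple specification, and its critical power is much lower. At $12$~V and $\eps=1$~W/s, the profile rises from $0.93$~mV at $30$~W to $142$~mV at $46$~W.

\section{Conclusions}
\label{sec:concl}
The best load regulation of a buck--boost converter under a slowly drifting CPL has been determined to leading order, together with an adaptive controller that approaches it. The error is linear in the drift rate, except for a square--root peak at the critical power. This power can be crossed reliably with a periodic dither, but not with a Lipschitz time--invariant controller.

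The sharp bounds are asymptotic in $\eps$ and concern the average model with known parameters. The set \eqref{init} shrinks with $\eps$, so start--up and load steps require a separate controller. Approaching the optimum also takes large gains, and the resulting tradeoff with measurement noise has not been studied here.

\appendices

\section{Properties of the error profile}
\label{app:facts}
Fix a compact interval that contains $\calP$ in its interior and on which $I(V,\cdot)$ is defined. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme values of $\lambda$ on it. All estimates below are uniform on this interval as $\eps\to0$. Write $Q_P(s):=\alpha s+\beta s^2$.

\textit{(F1)} The oscillation (maximum minus minimum) of $Q_P$ on $[-\varrho,\varrho]$ equals $2|\alpha|\varrho$ for $\varrho\le|\alpha|/(2\beta)$, and $\beta(\varrho+|\alpha|/(2\beta))^2$ otherwise. It is convex and increasing in $\varrho$, vanishes at zero, and equals $2H$ at $\varrho=\rho(P,H)$. Hence it is at most $2\theta H$ at $\varrho=\theta\rho(P,H)$ for $0\le\theta\le1$, and
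$$
\rho(P,\theta H)\le\theta\rho(P,H)\quad\text{for }\theta\ge1.
$$

\textit{(F2)} Let $H$ be $\eps$ times a fixed smooth positive function of $P$. Then $p$ and $dp/dP$ are $O(\eps^{-1/2})$, while $\rho=O(\sqrt\eps)$ and $1/\rho=O(1/\eps)$. The functions $\ln r$, $pr$, $r^2$ and $\sat(p/r)$ are globally Lipschitz in $p$. Hence $\ln\rho$, $a$, $m$ and $\xi_-$ are Lipschitz in $P$ with constant $O(\eps^{-1/2})$.

\textit{(F3)} If $s=O(\sqrt\eps)$ and $P'-P=O(\eps)$, Taylor's formula gives
\begin{multline*}
Y(V+s,P')=Y(V,P)+Q_P(s)\\+\lambda(P)h(P)\,(P'-P)+O(\eps^{3/2}).
\end{multline*}

\section{Proof of Proposition \ref{prop:lower}}
\label{app:lower}
Choose $\tau$ with $e^{-\lambda_{\min}\tau}\le\eta/2$. For small $\eps$ there is $P_1$ with $|P_1-P_0|\le\tau\eps$ and $[P_1-\tau\eps,P_1+\tau\eps]\subset\calP$. Take an admissible load that equals $P_1$ at some time $t_0\ge T$, and continue it in the two ways
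$$
P^\pm(t)=P_1\pm\eps\min\{t-t_0,\tau\},\qquad t\ge t_0.
$$
By causality, $y(t_0)$ is the same in both cases. Suppose that, in both cases, $|x_2-V|\le(1-\eta)\rho_\eps(P_0)$ for all $t\ge t_0$.

By safety, on each trajectory $y$ is bounded and $\Lambda$ is bounded below by a positive constant. Integrating \eqref{key} therefore gives, for $t\ge t_0$,
\begin{equation}\label{avg}
y(t)=\int_t^\infty\Lambda(s)\,e^{-\int_t^s\Lambda}\;Y(x_2(s),P^\pm(s))\,ds,
\end{equation}
and the weight in this integral has total mass one. Evaluate $\lambda$, $h$ and $Q$ at $P_0$, and let $Y_0:=Y(V,P_0)+\lambda h(P_1-P_0)$. By (F3),
\begin{multline}\label{Yexp}
Y(x_2(s),P^\pm(s))=Y_0+Q(x_2(s)-V)\\ \pm\eps\lambda h\min\{s-t_0,\tau\}+O(\eps^{3/2}).
\end{multline}
By (F1), $Q(x_2-V)=O(\eps)$, so \eqref{avg} yields $y(t)=Y(V,P_0)+O(\eps)$. Since $x_2=V+O(\sqrt\eps)$, it follows that $x_1=I(V,P_0)+O(\sqrt\eps)$ and $\Lambda=\lambda+O(\sqrt\eps)$. The constants in these estimates do not depend on the controller.

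At $t=t_0$, the weighted average of $\min\{s-t_0,\tau\}$ is
$$
\int_{t_0}^{t_0+\tau}e^{-\int_{t_0}^s\Lambda}\,ds=\frac{1-e^{-\lambda\tau}}{\lambda}+O(\sqrt\eps).
$$
By (F1), the averages of $Q(x_2-V)$ on the two trajectories differ by at most $2(1-\eta)\eps h$. Inserting \eqref{Yexp} in \eqref{avg} and subtracting the two expressions for $y(t_0)$ gives
\begin{align*}
0&\ge2\eps h(1-e^{-\lambda\tau})-2(1-\eta)\eps h-O(\eps^{3/2})\\
&\ge\eta\eps h-O(\eps^{3/2}).
\end{align*}
This is false for small $\eps$. \qed

\section{Proof of Proposition \ref{prop:gamma}}
\label{app:gamma}
Use the coordinates $(y,x_2,\hat P)$. The voltage equation is
$$
\dot x_2=\Phi(y,x_2,\hat P)+\frac{\hat P-P}{Cx_2},
$$
where $C\Phi=(1-k)x_1-\hat P/x_2$. By hypothesis, $\Phi(Y(V,\hat P),V,\hat P)=0$ for $\hat P$ near $P_0$. Let $k_1$ and $k_2$ be the derivatives of $\Phi$ with respect to $y$ and $x_2$ at the equilibrium, and evaluate $\lambda,\alpha,h$ at $P_0$. The derivatives $(e,s,q)$ of $(y,x_2,\hat P)$ with respect to $\eps$ at $\eps=0$ satisfy
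\begin{align*}
\dot e&=\lambda(e-\alpha s-\lambda ht),\\
\dot s&=k_1(e-\lambda hq)+k_2s+\frac{q-t}{CV},\\
\dot q&=\gamma(t-q).
\end{align*}
The Hurwitz property is equivalent to $\lambda+k_2<0$ and $D:=k_2+\alpha k_1>0$. Thus $0<D<\alpha k_1-\lambda$.

Every solution approaches the one with $q=t-1/\gamma$, constant $s$, and $e=\lambda ht+\alpha s+h$. With $h_\gamma:=h(1+\lambda/\gamma)$, the second equation gives
\begin{equation}\label{ss}
-\alpha Ds=\alpha k_1h_\gamma-\frac{\alpha}{\gamma CV}.
\end{equation}
By \eqref{coef},
$$
\frac{\alpha}{\gamma CV}<\frac{V+E}{\gamma V}=\frac{\lambda^2h}{\gamma}<\lambda h_\gamma.
$$
Hence $-\alpha Ds>(\alpha k_1-\lambda)h_\gamma>Dh_\gamma$, and $|s|>h_\gamma/|\alpha|$. Since $\rho_\eps(P_0)=\eps h/|\alpha|$ for small $\eps$, this is \eqref{price}.

The law \eqref{inner}, \eqref{simple} with $K>\lambda$ and $0<\eta<1$ satisfies the hypotheses, with $k_1=K/(\eta\alpha)$ and $k_2=-K$. For it, \eqref{ss} gives $|s|\to h_\gamma/|\alpha|$ as $\eta\to0$. \qed

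\section{Proof of Proposition \ref{prop:ti}}
\label{app:ti}
Suppose that the controller is reliable. Let $F(z,P)$ be the closed--loop vector field for $d=0$. Take a compact neighborhood $\Omega'\subset\calD\times\calP$ of $\Omega$, with the topology relative to $\rea^{n+2}\times\calP$. Let $Z$ be the set of zeros of $F$ in $\Omega'$, and $\calC$ the connected component of $Z$ that contains $(z_-,P_-)$. On $\calC$,
\begin{equation}\label{onC}
x_1=I(x_2,P),\quad\phi=0,\quad k=1-\frac{P}{x_1x_2}\in(0,1).
\end{equation}

\textit{Step 1: every point of $\calC$ is reached by a solution allowed in (R2).} The set $\calC$ is compact and connected. So, for every $\mu>0$, a polygonal path in $\rea^{n+2}\times\calP$ joins $(z_-,P_-)$ to the given point and stays within distance $\mu$ of $\calC$. Traverse it at speed $\mu$ during a time interval $[0,T]$. Keep its components $x_2(t)$, $\zeta(t)$ and $P(t)$, and define a new current as follows.

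For $e\in\rea$, put $x_1=(I(x_2,P)^2+2e/L)^{1/2}$, so that $y=Y(x_2,P)+e$. There are $e_0,\Lambda_0>0$, independent of small $\mu$, such that $|e|\le e_0$ implies $x\in\calX$ and $\Lambda\ge\Lambda_0$. Solve
$$
\dot e=\Lambda e-\frac{d}{dt}Y(x_2(t),P(t)),\qquad e(T)=0,
$$
backward in time. The forcing is $O(\mu)$ and $\Lambda\ge\Lambda_0$, so $e=O(\mu)$ on all of $[0,T]$, uniformly in $T$. Hence $(z(t),P(t))$ stays within $O(\mu)$ of $\calC$, starts within $O(\mu)$ of $(z_-,P_-)$, and ends at the given point.

Set $u:=1-(C\dot x_2+P/x_2)/x_1$. The second equation of \eqref{model} then holds, and \eqref{ydot} holds by construction. Since $x_1>0$, these imply the first equation of \eqref{model}. By \eqref{onC}, the errors $d_0:=u-k$ and $d_1:=\dot\zeta-\phi$ are $O(\mu)$, and $u\in(0,1)$ for small $\mu$. Taking $\mu$ small compared with $\eps$ and $\delta$ proves the claim. In particular, $\calC\subset\Omega$.

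\textit{Step 2: $\calC$ contains a point with $P=P_+$.} This is the Leray--Schauder continuation argument. Suppose the contrary. Let $Z_0$ consist of the points of $Z$ that lie on the boundary of $\Omega'$, or have $P=P_+$, or have $P=P_-$ and $z\ne z_-$. An asymptotically stable equilibrium is isolated, so $Z_0$ is closed. By Step 1 and (R1), $Z_0$ is disjoint from $\calC$.

In a compact metric space, a component can be separated from a disjoint closed set by a set that is both open and closed. Let $Z_1\subset Z$ be such a set, containing $\calC$ and missing $Z_0$. A sufficiently small open neighborhood $U$ of $Z_1$ has its closure in the interior of $\Omega'$, and $\overline U\cap Z=Z_1$.

Thus $F$ has no zero on the boundary of $U$. By generalized homotopy invariance \cite{dei85}, the Brouwer degree of $F(\cdot,P)$ on the slice $\{z\,|\,(z,P)\in U\}$ is independent of $P$. At $P_+$ the slice contains no zero, and the degree is $0$. At $P_-$ its only zero is $z_-$. An asymptotically stable equilibrium in $\rea^{n+2}$ has index $(-1)^{n+2}$ \cite[Theorem 52.1]{kra84}, which is a contradiction.

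\textit{Step 3: collapse.} On $\calC$ one has $x_2\in B$, so $Y_v(x_2,P)$ takes both signs there. It therefore vanishes at a point of $\calC$, with plant state $x^0$ and load $P^0<P_+$. Let $\Lambda^0>0$ be the value of $\Lambda$ at this point. Differentiating $f=\Lambda(y-Y)$ gives $\nabla_xf(x^0,P^0)=\Lambda^0\nabla y(x^0)$.

On $\rea^2_{>0}$ the function $f(\cdot,P^0)$ is concave and vanishes at $x^0$, while $y$ is convex. Hence
$$
f(x,P^0)\le\Lambda^0\nabla y(x^0)^\top(x-x^0)\le\Lambda^0[y(x)-y(x^0)].
$$
For $P\ge P^0$, \eqref{ydot} then gives, for any duty ratio,
$$
\dot y\le\Lambda^0[y-y(x^0)]-(P-P^0).
$$
By Step 1, the point is reached at some time $T$. From then on take $d=0$, raise the load to $P_+$ at rate $\eps$, and hold it there. By (R2) the solution stays in $\Omega$ forever, yet
$$
y(t)\le y(x^0)-\int_T^te^{\Lambda^0(t-s)}[P(s)-P^0]\,ds\to-\infty.
$$
This contradicts $y>0$. \qed

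\section{Proof of Proposition \ref{prop:upper}}
\label{app:upper}
Write $\xi:=(x_2-V)/\rho$, and let $\Omega$ be the compact set of states and loads with $x\in\calX$, $P\in\calP$ and
$$
|\sigma|\le2\eta,\qquad|\xi|\le1+\eta,\qquad|\hat P-P|\le2\eps/\gamma.
$$
It will be shown that a solution starting in \eqref{init} never attains equality in any of these three bounds. All estimates are made up to the first time it would do so. The gains are fixed first, and $\eps$ is then taken small. Unless stated otherwise, $\lambda$ and $h$ are evaluated at $\hat P$.

\textit{Step 1: normalized dynamics.} One has $m=1-p^2/2$ for $|p|\le1$ and $m=1/(2p^2)$ otherwise, so $0<m\le1$. In $\Omega$, (F2) gives $x_2=V+O(\sqrt\eps)$ and $y=Y(V,\hat P)+O(\eps)$. Hence
$$
x_1=I(V,\hat P)+O(\sqrt\eps),\qquad\Lambda=\lambda+O(\sqrt\eps).
$$
Since $|\xi_d|\le1$, the law \eqref{inner} is within $O(\sqrt\eps)$ of the equilibrium duty ratio, and it does not saturate.

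From \eqref{est}, $\dot{\hat P}=\gamma(P-\hat P)+O(\eps^2)$. With \eqref{init} this yields
\begin{equation}\label{qbound}
|\hat P-P|\le\eps/\gamma+O(\eps^2),\qquad|\dot{\hat P}|\le\eps+O(\eps^2),
\end{equation}
so the third bound is never attained. By (F2), the time derivatives of $\ln\rho$, $a$, $m$ and $\xi_-$ are $O(\sqrt\eps)$.

Substituting \eqref{inner} in \eqref{model} gives
\begin{gather}
\dot\xi=K(\xi_d-\xi)+w_1,\label{xidot}\\
w_1:=\frac{\hat P-P}{Cx_2\rho}-\frac{d_0x_1}{C\rho}-\xi\frac{d}{dt}\ln\rho.\nonumber
\end{gather}
Since $1/\rho=O(1/\eps)$, one has $|w_1|\le A$ for small $\eps$, with a constant $A\ge1$ that does not depend on $K$, $N$ or $\eps$.

Next, $Q_{\hat P}(\rho\xi)=H(a\xi+b\xi^2)$. Put $G(\xi):=a\xi+b\xi^2-m$. Differentiating $\sigma$ and using \eqref{key} and (F3) at $\hat P$ gives
\begin{gather*}
\dot\sigma=\lambda\,[\,\sigma-G(\xi)-\min\{m,\eta\}+w\,]+O(\sqrt\eps),\\
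w:=\frac{h}{H}\big[\lambda(\hat P-P)-\dot{\hat P}\big].
\end{gather*}
By \eqref{qbound} and the definition of $H$, $|w|\le1-8\eta+O(\eps)$. Therefore, for small $\eps$,
\begin{equation}\label{sigdot}
\dot\sigma=\lambda\,[\,\sigma-G(\xi)+w_2\,],\qquad|w_2|\le1-6\eta.
\end{equation}

On $[-1,1]$ the maximum of $G$ is $|a|+b-m=1$. By (F1) its minimum is $-1$, and this is attained at $\xi_-$. Since $|a|+b\le2$, one has $|G'|\le8$ on $[-2,2]$. Consequently $|G(\xi)|\le1+8\eta$ and $|\dot\sigma|\le3\lambda_{\max}$ in $\Omega$. Finally, for $N\ge1$,
\begin{equation}\label{ends}
|\xi_+|=1\quad\Longrightarrow\quad G(\xi_+)\ge1-2\eta.
\end{equation}
Indeed, if $|a|\ge\eta$ then $\xi_+$ has the sign of $a$ and $G(\xi_+)=1$. Otherwise $G(\pm1)\ge1-2|a|>1-2\eta$.

\textit{Step 2: choice of the gains.} Set
$$
\tau:=\frac1K\ln\frac{48}{\eta},\qquad\ell:=\frac4{N\omega}+2\tau.
$$
Choose $K>\max\{\lambda_{\max},32A/\eta\}$ and $N\ge1$ so large that
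\begin{equation}\label{gains}
2\lambda_{\max}\ell\omega\le\lambda_{\min}\eta,\qquad8\lambda_{\max}\ell<\eta.
\end{equation}
By \eqref{xidot}, $|\xi|\le1+A/K<1+\eta$, so the second bound is never attained. Also, on any time interval where $|\dot\xi_d|\le A$,
\begin{equation}\label{track}
|\xi-\xi_d|\le3e^{-K\tau}+2A/K\le\eta/8
\end{equation}
holds once a time $\tau$ has elapsed. At such times $|G(\xi)-G(\xi_d)|\le\eta$.

\textit{Step 3: $\sigma$ does not reach $-2\eta$.} Otherwise there is an interval on which $\sigma\le-\eta$ and $\sigma$ goes from $-\eta$ to $-2\eta$. On it $\xi_d=\xi_-$, and \eqref{track} applies. After a time $\tau$ one has $G(\xi)\le-1+\eta$, and \eqref{sigdot} gives $\dot\sigma\ge3\lambda\eta>0$. The total decrease of $\sigma$ is thus at most $3\lambda_{\max}\tau<\eta$, a contradiction.

\textit{Step 4: $\sigma$ does not reach $2\eta$.} Otherwise there is an interval, of length $T$, on which $\sigma\ge\eta$ and $\sigma$ goes from $\eta$ to $2\eta$. On it $\xi_d=\xi_+$.

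A half period of $c$ lasts $2/\omega$. Since $\dot a=O(\sqrt\eps)$, the signal $c+2a/\eta$ is monotone on each half period, with speed at least $\omega/2$. Hence $|\xi_+|<1$ on at most one subinterval, of length at most $4/(N\omega)$. On the at most two remaining subintervals, $\xi_+$ is constant and equal to $\pm1$. By \eqref{ends} and \eqref{track}, $G(\xi)\ge1-3\eta$ except for a time at most $\ell$ per half period. Outside this exceptional set, \eqref{sigdot} gives $\dot\sigma\le-\lambda_{\min}\eta$. Inside it, $\dot\sigma\le3\lambda_{\max}\le-\lambda_{\min}\eta+4\lambda_{\max}$.

The interval meets at most $\omega T/2+2$ half periods. By \eqref{gains},
$$
\eta\le-\lambda_{\min}\eta T+4\lambda_{\max}\ell\Big(\frac{\omega T}2+2\Big)\le8\lambda_{\max}\ell<\eta,
$$
which is again a contradiction.

The solution therefore remains in $\Omega$ for all $t\ge0$, and $|x_2-V|\le(1+\eta)\rho$. By (F2) and \eqref{qbound}, replacing $\hat P$ by $P$ changes $\rho$ by a factor $1+O(\sqrt\eps)$. Both inequalities in \eqref{upper} now follow from (F1). This proves (i).

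\textit{Step 5: proof of (ii).} Since $\alpha'<0$, one can choose $M$ so that $|P-P_c|\ge M\sqrt\eps$ implies $|p|>(2\eta)^{-1/2}$ for $\hat P$ near $P$. Then $|a|=1$, $m<\eta$ and $\xi_\pm=\pm a$, so that
\begin{equation}\label{far}
\sigma=\frac{y-Y(V,\hat P)}{H},\qquad\xi_d=a\sat\Big(\frac\sigma\eta\Big).
\end{equation}
For constant $P$, the point $\sigma=\xi=0$, $\hat P=P$ is an equilibrium interior to \eqref{init}. Its Jacobian in $(\sigma,\xi,\hat P)$ is block triangular, with diagonal blocks $-\gamma$ and
$$
\begin{bmatrix}\lambda&-\lambda a\\ Ka/\eta&-K\end{bmatrix}.
$$
This matrix has trace $\lambda-K<0$ and determinant $\lambda K(1/\eta-1)>0$, so it is Hurwitz.

\textit{Step 6: proof of (iii).} For small $\eps$, one has $x_2\in B$ on $\Omega$, and (ii) applies to $P_-$. By (i) and (ii), (R2) holds for small $\delta\le\eps^2$. It remains to check uniqueness in (R1).

An equilibrium in $\Omega$ with load $P_-$ has $\hat P=P_-$, $\xi=\xi_d$ and $y=Y(x_2,P_-)$. Since $\rho=O(\eps)$ at this load, \eqref{far} gives
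$$
\sigma=a\xi\,[1+O(\eps)]=[1+O(\eps)]\sat(\sigma/\eta).
$$
For $|\sigma|\le2\eta$ one has $|\sat(\sigma/\eta)|\ge|\sigma|/(2\eta)\ge5|\sigma|$. Hence $\sigma=0$ and $\xi=0$. \qed

\end{document}
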